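\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Contextual stochastic optimization without residuals:\\ minimax rates for non-invertible error models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
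\maketitle

\begin{abstract}
Residuals-based approximations to a contextual stochastic program recover the errors in a model $Y=m^*(X,\eps)$ by inverting an estimate of $m^*$. We determine, up to logarithmic factors, the best possible regret when this inversion is ill-conditioned or impossible. For general Lipschitz models with $k$-dimensional bounded errors of unknown distribution and $d_z$ decision variables, the price of losing the residuals is an additive term $(kd_z/n)^{1/4}$. For the heteroscedastic model $Y=f^*(X)+Q^*(X)\eps$ with a bounded error density, and for costs convex in $Y$, there is no price when $k\le4$, and the price is $n^{-(k+2)/(4k-4)}$ when $k\ge5$. The matching lower bound holds for one fixed two-stage mixed-integer program, even when $Q^*$ is known, smooth, and positive definite.
\end{abstract}

\section{Introduction}

We consider a decision-maker who has $n$ joint observations of uncertain parameters $Y\in\R^{d_y}$ and covariates $X$. After seeing a new covariate value $x$, she would like to solve the \emph{conditional stochastic program}
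\begin{equation}\label{eqn:sp}
\min_{z\in\Z}\ \E[c(z,Y)\mid X=x].\tag{SP}
\end{equation}
For instance, $Y$ may be the outputs of several wind farms, $X$ a weather forecast, and $z$ a commitment of generators.

Kannan, Bayraksan, and Luedtke~\cite{kbl21,kbl22} analyze~\eqref{eqn:sp} under the model $Y=f^*(X)+Q^*(X)\eps$, where the errors $\eps$ are independent of $X$ and have an unknown distribution. Their empirical residuals-based sample average approximation (ER-SAA) estimates $f^*$ and $Q^*$, computes the residuals $[\hat Q_n(x^i)]^{-1}(y^i-\hat f_n(x^i))$, and turns them into scenarios at $x$. Its solutions converge as fast as the regression estimates, so not knowing the error distribution costs nothing in the rate. See~\cite{ban19} for an earlier residuals-based method and~\cite{sun26,zhu26} for recent ones. The method of~\cite{bertsimas20} needs no such model, but rates for learning a conditional distribution from smoothness alone deteriorate with the covariate dimension~\cite{tang25}.

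The rates in~\cite{kbl21} depend on moments of $\norm{[Q^*(X)]^{-1}}$ and on the convergence of $\hat Q_n^{-1}$. That paper notes that its framework extends to models $Y=m^*(X,\eps)$ that are \emph{invertible} in $\eps$, and lists more general relationships as future work. Invertibility fails in simple situations. The covariance of $Y$ may be nearly of low rank, with loadings that change with the weather. Power curves saturate. Heteroscedasticity may come from random regression coefficients, so that $\eps$ has more components than $Y$. We therefore ask how much of the benefit of independent errors survives when the errors cannot be recovered.

Our answer, up to logarithmic factors, is summarized below. Here $k$ is the dimension of $\eps$, and $r_n\ge n^{-1/2}$ is the usual covering-number rate of the model class.
\begin{center}
\begin{tabular}{lll}
\hline
Model & Cost as a function of $y$ & Regret\\
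\hline
$f^*+Q^*\eps$, uniformly invertible $Q^*$ (cf.~\cite{kbl21}) & Lipschitz & $r_n$\\
$f^*+Q^*\eps$, any $Q^*$, bounded error density & convex, Lipschitz & $r_n+n^{-(k+2)/(4k-4)}$\\
$f^*+Q^*\eps$, any $Q^*$, bounded error density & Lipschitz & $r_n+n^{-(k+1)/(4k-4)}$\\
any Lipschitz $m^*$ & Lipschitz & $r_n+(kd_z/n)^{1/4}$\\
\hline
\end{tabular}
\end{center}
We prove a matching lower bound for each of the three additional terms. Thus no method can dispense with the conditioning assumptions of~\cite{kbl21} and keep its rates. On the other hand, independence alone prevents a curse of dimensionality in the errors: the additional term never has an exponent below $1/4$.

The closest statistical work concerns random coefficient regression. Consistent estimators and predictions appear in~\cite{beran94,beran95}. Rates for the coefficient density, under smoothness and design conditions, appear in~\cite{hoderlein10,holzmann20}. With an additional Gaussian error, conditional densities can be estimated at a nearly parametric rate~\cite{jiang21}. From this literature we take the observation that each data point carries information on the characteristic function of $\eps$ along a subspace. We assume no smoothness of the error density and nothing about the covariate distribution, so the error distribution need not even be identifiable. We are not aware of earlier minimax rates for decisions in this setting.

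Our proofs use minimum distance selection~\cite{yatracos85}, Maurey's sampling argument, barycentric spanners~\cite{awerbuch08}, and the median of means. Maurey's argument is also behind the exponent $1/4$ for neural network regression~\cite{barron94}. Our main lower bound uses nearly orthogonal ridge functions, as do the entropy bounds in~\cite{siegel24}.

\paragraph{Notation.}
We write $[n]:=\{1,\dots,n\}$, $\im:=\sqrt{-1}$, and $\norm{\cdot}$ for the Euclidean and operator norms. The relation $A\succ0$ means that $A$ is symmetric and positive definite. A number $M\ge1$ is fixed throughout, and $\B:=\{e\in\R^k:\norm e\le M\}$. The letter $C$ denotes positive constants that may change between occurrences. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ with $C$ depending only on $(M,k,d_z)$. Nets are subsets of the sets they approximate. All functions and selections are taken to be measurable.

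\section{Approximations that do not use residuals}

\subsection{Framework and approximations}\label{sec:framework}

Let $Y=m^*(X,\eps)$, where $\eps\in\R^k$ is independent of $X\in\X$. The distributions $P_X$ and $P_\eps$ are unknown, and the data $(x^i,y^i)=(x^i,m^*(x^i,\eps^i))$, $i\in[n]$, are i.i.d. The feasible set $\Z\subseteq[-M,M]^{d_z}$ is nonempty and compact, and may include integrality constraints. Problem~\eqref{eqn:sp} becomes
\[
v^*(x):=\min_{z\in\Z}\bigl\{g(z;x):=\E[c(z,m^*(x,\eps))]\bigr\}.
\]
As in~\cite{hu22}, we judge a data-driven policy $\hat z_n:\X\to\Z$ by its \emph{regret}
\[
\Reg(\hat z_n):=\E\bigl[g(\hat z_n(X);X)-v^*(X)\bigr],
\]
where the expectation is over the data and a new covariate $X$. We assume $n\ge\max\{3,kd_z\}$.

\begin{assumption}\label{ass:model}
We have $\eps\in\B$ almost surely, and $m^*$ lies in a known class $\M$. For all $m\in\M$ and $x\in\X$, the map $m(x,\cdot)$ is $M$-Lipschitz and $\norm{m(x,0)}\le M$.
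\end{assumption}

Equip $\M$ with the distance $\sup_{x\in\X,\,e\in\B}\norm{m(x,e)-m'(x,e)}$. Fix any $\eta\in[n^{-1/2},1]$ for which $\M$ has a finite $\eta$-net $\M_\eta$, and set
\[
r_n:=\eta+\sqrt{(1+\log\abs{\M_\eta})/n}.
\]
Let $\Z_n$ be a $1/n$-net of $\Z$ in the maximum norm with $\log\abs{\Z_n}\le Cd_z\log n$. Let $\B_n$ be a $1/n$-net of $\B$ with $\log\abs{\B_n}\le Ck\log n$.

Since the errors cannot be recovered, we fit a short list of synthetic errors to the observed costs. Let $N:=\lceil\sqrt{nd_z/k}\rceil$, and let $\G$ consist of the candidate objectives
\begin{equation}\label{eqn:cand}
G(z;x)=\frac1N\sum_{j=1}^Nc\bigl(z,m(x,e^j)\bigr),\qquad m\in\M_\eta,\quad e^1,\dots,e^N\in\B_n.
\end{equation}
For a pair $\pi=(G',G'')\in\G^2$, let $z_\pi(x)$ maximize $\abs{G'(z;x)-G''(z;x)}$ over $z\in\Z_n$, and let $s_\pi(x)$ be the sign of the difference at this point. Choose $\hat G_n\in\G$ to minimize
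\begin{equation}\label{eqn:crit}
D_n(G):=\max_{\pi\in\G^2}\Bigl|\frac1n\sum_{i=1}^ns_\pi(x^i)\bigl[G(z_\pi(x^i);x^i)-c(z_\pi(x^i),y^i)\bigr]\Bigr|.
\end{equation}
The \emph{fitted-errors SAA} policy is $\hat z^{FE}_n(x)\in\arg\min_{z\in\Z}\hat G_n(z;x)$.

\subsection{Theoretical results for the non-invertible setting}

We require the following regularity of the cost.

\begin{assumption}\label{ass:cost}
For all $z,z'\in\Z$ and $y\in\R^{d_y}$, the function $c(z,\cdot)$ is $M$-Lipschitz, $\abs{c(z,0)}\le M$, and $\abs{c(z,y)-c(z',y)}\le M(1+\norm y)\norm{z-z'}_\infty$.
\end{assumption}

This holds, for some $M$, for two-stage mixed-integer linear programs with continuous recourse whose right-hand side and technology matrix are affine in $y$ and whose dual feasible set is fixed, nonempty, and bounded. Such costs are also convex in $y$.

Our first result needs no invertibility, identifiability, or error density.

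\begin{theorem}[\textbf{Rate for general models}]\label{thm:gen}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:cost} hold. Then, with $C$ depending only on $M$,
\[
\Reg(\hat z_n^{FE})\le C\Bigl[r_n+\Bigl(\frac{kd_z}{n}\Bigr)^{1/4}\sqrt{\log n}\Bigr].
\]
\end{theorem}

The dependence on each of $k$, $d_z$, and $n$ is optimal, even when $m^*$ is known.

\begin{theorem}[\textbf{Lower bound for general models}]\label{thm:genlow}
There is an absolute constant $C$ with the following property. If $C\log n\le k\le n/d_z$, then there are $\Z$, $c$, $m^*$, and $P_X$ satisfying Assumptions~\ref{ass:model} and~\ref{ass:cost} with $M=5$ such that every policy has regret at least $C^{-1}(kd_z/n)^{1/4}$ for some distribution $P_\eps$ on $\B$.
\end{theorem}

We now turn to the heteroscedastic model, where we find the exponent in each fixed dimension.

\begin{assumption}\label{ass:affine}
We have $k\ge2$, each $m\in\M$ has the form $m(x,e)=f(x)+Q(x)e$ with $Q(x)\in\R^{d_y\times k}$, and $P_\eps$ has a Lebesgue density bounded by $M$.
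\end{assumption}

The matrices $Q(x)$ may be rectangular, singular, or arbitrarily ill-conditioned, and their rank may vary with $x$. Set $\gamma:=3/2$ when considering costs that are convex in $y$, and $\gamma:=1$ when considering general costs. Define
\[
\beta:=\min\Bigl\{\frac12,\ \frac14+\frac{\gamma}{2(k-1)}\Bigr\}.
\]
The next two theorems are our main results.

\begin{theorem}[\textbf{Rate for the heteroscedastic model}]\label{thm:aff}
Suppose Assumptions~\ref{ass:model}, \ref{ass:cost}, and~\ref{ass:affine} hold. There is a policy, constructed without knowledge of $m^*$, $P_X$, or $P_\eps$, such that $\Reg(\hat z_n)\lesssim r_n+n^{-\beta}$.
\end{theorem}

\begin{theorem}[\textbf{Lower bound for the heteroscedastic model}]\label{thm:afflow}
Fix $k\ge2$, $d_x\ge1$, $\alpha>0$, and $\gamma\in\{1,3/2\}$, and let $s:=\min\{d_x,k-1\}$. Let $X$ be uniform on $[0,1]^{d_x}$ and $\Z=\{0,1\}$. There are constants $M$ and $C$ such that, for all large $n$, there is a cost for which every policy has worst-case regret at least
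\[
C^{-1}\,n^{-\frac14-\frac{\gamma}{2s}}(\log n)^{-1/2}
\]
in each of the following settings:
\begin{enumerate}
\item[(a)] $d_y=1$, $f^*=0$, and $Q^*$ is a known $C^\infty$ function that does not depend on $n$;
\item[(b)] $d_y=k$, $Q^*$ is known and symmetric with $Q^*(x)\succeq n^{-C}I$ for all $x$, and the entries of $Q^*$ and of the unknown $f^*$ have $\alpha$-H\"older norm at most $M$.
\end{enumerate}
The worst case is over instances that satisfy Assumptions~\ref{ass:model}--\ref{ass:affine}, $\E[\eps]=0$, and $\E[\eps\eps^\top]=I$. For $\gamma=3/2$, the cost does not depend on $n$ and equals
\begin{equation}\label{eqn:mip}
c(z,y)=-z+\min\{v: v\ge y_1z,\ v\ge-y_1z\}=z(\abs{y_1}-1).
\end{equation}
\end{theorem}

Each instance in part~(b) has finite moments of $\norm{[Q^*(X)]^{-1}}$, but these grow with $n$. The theorem therefore does not contradict the fixed-instance rates of~\cite{kbl21}. It shows that their dependence on the conditioning cannot be removed.

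Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:classes} combines them to obtain the minimax regret over H\"older classes.

\section{Guarantees for the estimated objective}\label{sec:upper}

Define $\norm G_*:=\E_X\max_{z\in\Z_n}\abs{G(z;X)}$. The function $g(\cdot;x)$ is $C$-Lipschitz in the maximum norm. Hence a policy that minimizes an estimate $\hat g(\cdot;x)$ over $\Z_n$ satisfies
\begin{equation}\label{eqn:regret}
\Reg(\hat z_n)\le2\,\E\norm{\hat g-g}_*+C/n.
\end{equation}
The same bound holds for minimizers over $\Z$ if $\hat g(\cdot;x)$ is also $C$-Lipschitz. The estimates below use only $1/n\le\eta\le1$.

\subsection{Fitting the errors}

We analyze~\eqref{eqn:cand}--\eqref{eqn:crit} for a general integrand, because we will apply it twice.

\begin{lemma}\label{lem:fit}
Suppose Assumption~\ref{ass:model} holds. Let $u(z,x,y)$ be $b$-Lipschitz in $y$, with $\abs u\le b$ for $\norm y\le M+M^2$. Suppose $\E[u(z,x,m^*(x,\eps))^2]\le\bar\sigma^2$ for all $(z,x)$, and let $g_u(z;x):=\E[u(z,x,m^*(x,\eps))]$. Let $\M'\subseteq\M$ be finite and contain an element within distance $\eta$ of $m^*$. Define $\hat G_n$ by~\eqref{eqn:cand}--\eqref{eqn:crit}, with $(u,\M')$ in place of $(c,\M_\eta)$ and with all candidates truncated to $[-\bar\sigma,\bar\sigma]$. Then, with $C$ depending only on $M$,
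\[
\E\norm{\hat G_n-g_u}_*\le C\bigl(b\eta+\bar\sigma\sqrt\Delta+b\Delta\bigr),\qquad
\Delta:=\frac{\log\abs{\M'}}n+\sqrt{\frac{kd_z}n}\log n.
\]
\end{lemma}

\begin{proof}
We use a standard consequence of Bernstein's inequality~\cite[Section~2.2]{vdvw96}. Consider $J$ averages, each of $n$ i.i.d.\ variables that are bounded by $b$ and have second moment at most $\bar\sigma^2$. Their largest deviation from their means has expectation at most $C\bigl(\bar\sigma\sqrt{\log(2J)/n}+b\log(2J)/n\bigr)$.

Draw $e^1,\dots,e^N$ independently from $P_\eps$. Apply this bound for each $x$ to the averages $\frac1N\sum_ju(z,x,m^*(x,e^j))$, $z\in\Z_n$, and integrate over $x$. Since $\log(2\abs{\Z_n})/N\le C\Delta$, some realization gives a function within $C(\bar\sigma\sqrt\Delta+b\Delta)$ of $g_u$ in $\norm\cdot_*$. Replacing $m^*$ by its neighbor in $\M'$ and each $e^j$ by its neighbor in $\B_n$ changes this function by at most $b(\eta+M/n)$. Truncation does not increase the error, because $\abs{g_u}\le\bar\sigma$. Thus some $G_0\in\G$ satisfies $\norm{G_0-g_u}_*\le C(b\eta+\bar\sigma\sqrt\Delta+b\Delta)$.

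Define $D(G)$ as in~\eqref{eqn:crit}, with expectations in place of sample averages. Then $D(G)\le\norm{G-g_u}_*$. Using the pair $\pi=(G,G')$ gives $\norm{G-G'}_*\le D(G)+D(G')$. Since $D_n(\hat G_n)\le D_n(G_0)$, it follows that
\[
\norm{\hat G_n-g_u}_*\le3\norm{G_0-g_u}_*+2\max_{G\in\G}\abs{D_n(G)-D(G)}.
\]
The last term involves $\abs\G^3$ averages. Their summands are bounded by $2b$ and have second moment at most $4\bar\sigma^2$. Finally, $\log(2\abs\G^3)\le C(\log\abs{\M'}+Nk\log n)\le Cn\Delta$, so the maximal inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Lemma~\ref{lem:fit} with $u=c$, $\M'=\M_\eta$, and $b=\bar\sigma=3M^3$, for which the truncation is inactive. If $\Delta\le1$, the result follows from~\eqref{eqn:regret}. Otherwise it follows because the regret is at most $2b$.
\end{proof}

\subsection{Decomposing the objective by frequency}\label{sec:decomp}

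For the rest of Section~\ref{sec:upper}, Assumptions~\ref{ass:model}--\ref{ass:affine} hold and constants depend only on $(M,k,d_z)$. Fix $m=(f,Q)\in\M_\eta$ within distance $\eta$ of $m^*$. Then $\norm{f(x)-f^*(x)}\le\eta$ and $\norm{Q(x)-Q^*(x)}\le\eta$ for all $x$. We first estimate $g$ as if this $m$ were given.

Fix $(z,x)$ and take a singular value decomposition $Q(x)=U\Sigma V^\top$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $r\le k$ is the rank. Let $\operatorname{tri}$ be the $4M$-periodic function equal to $t$ on $[-M,M]$ and to $2M-t$ on $[M,3M]$. Applying it componentwise, define the periodic function
\[
F(w):=c\bigl(z,f(x)+U\Sigma\operatorname{tri}(w)\bigr),\qquad w\in\R^r,
\]
and let $\sum_\omega a_\omega e^{\im\ip\omega w}$, $\omega\in\frac{\pi}{2M}\mathbb Z^r$, be its Fourier series. If $r=0$, there is only the constant term. For $e\in\B$ we have $F(V^\top e)=c(z,m(x,e))$, so
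\begin{equation}\label{eqn:gF}
\abs{g(z;x)-\E[F(V^\top\eps)]}\le M\eta.
\end{equation}
Each $\omega$ corresponds to a frequency $\xi_\omega:=V\omega$ in the space of errors and a frequency $t_\omega:=U\Sigma^{-1}\omega$ in the space of observations. They satisfy $Q(x)^\top t_\omega=\xi_\omega$ and $\norm{\xi_\omega}=\norm\omega\le M\norm{t_\omega}$.

The following bounds do not involve the conditioning of $Q(x)$.

\begin{lemma}\label{lem:coef}
We have $\sum_\omega\abs{a_\omega}^2\norm{t_\omega}^2\le C$, and $\sum_{\norm\omega>\rho}\abs{a_\omega}^2\le C\rho^{-2\gamma}$ for all $\rho>0$.
\end{lemma}

\begin{proof}
Since $\abs{\partial_lF}\le M\sigma_l$, Parseval's identity gives $\sum_\omega\abs{a_\omega}^2\omega_l^2/\sigma_l^2\le M^2$. Summing over $l$ proves the first claim, which implies the second for $\gamma=1$.

Suppose $c(z,\cdot)$ is convex. On a line parallel to the $l$th axis, $F$ is $M^2$-Lipschitz and is convex on each of two half-periods. So $\partial_lF$ is bounded and has total variation at most $C$ per period along the line. Its increment over a step $h$ in this direction therefore has mean square at most $Ch$. By Parseval's identity,
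\[
\sum_\omega\abs{a_\omega}^2\omega_l^2\,\bigl(2-2\cos(h\omega_l)\bigr)\le Ch.
\]
The average of $2-2\cos(h\omega_l)$ over $h\in[0,2/\rho']$ is at least $1$ when $\abs{\omega_l}\ge\rho'$. Hence $\sum_{\abs{\omega_l}\ge\rho'}\abs{a_\omega}^2\le C(\rho')^{-3}$. Take $\rho'=\rho/\sqrt k$ and sum over $l$.
\end{proof}

The vector $V^\top\eps$ lies in $[-M,M]^r$ and has density at most $C$. For any set $\Omega$ of frequencies, the part $F_\Omega$ of $F$ with frequencies in $\Omega$ therefore satisfies
\begin{equation}\label{eqn:parseval}
\E\abs{F_\Omega(V^\top\eps)}^2\le C\sum_{\omega\in\Omega}\abs{a_\omega}^2.
\end{equation}
The coefficient $a_0$ is known. Let $R:=n^{1/(2(k-1))}$, and divide the other frequencies into three groups.

\paragraph{High frequencies.}
Let $F^{\rm hi}$ be the part of $F$ with $\norm\omega_\infty>R$. It equals $F$ minus the convolution of $F$ with a product of Dirichlet kernels, whose $L^1$ norm is at most $C(\log n)^k$. Hence $\abs{F^{\rm hi}}\lesssim1$ and $\abs{\partial_lF^{\rm hi}}\lesssim\sigma_l$. It follows that
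\[
u(z,x,y):=F^{\rm hi}\bigl(\Sigma^{-1}U^\top(y-f(x))\bigr)
\]
is bounded by some $b\lesssim1$ and is $b$-Lipschitz in $y$. Moreover, $u(z,x,m^*(x,\eps))$ is within $b\eta$ of $F^{\rm hi}(V^\top\eps)$. By~\eqref{eqn:parseval} and Lemma~\ref{lem:coef}, we may apply Lemma~\ref{lem:fit} with $\bar\sigma=CR^{-\gamma}+b\eta$ and $\M'=\{m\}$. This gives an estimate of $\E[F^{\rm hi}(V^\top\eps)]$ whose expected error in $\norm\cdot_*$ is
\begin{equation}\label{eqn:high}
\lesssim\eta+R^{-\gamma}n^{-1/4}+n^{-1/2}\lesssim\eta+n^{-\beta}.
\end{equation}

\paragraph{Unresolved frequencies.}
We discard the frequencies with $\norm\omega_\infty\le R$ and $\norm{t_\omega}>1/\eta$. By~\eqref{eqn:parseval} and Lemma~\ref{lem:coef}, their contribution to $\E[F(V^\top\eps)]$ is at most $C\eta$ in absolute value.

\paragraph{Low frequencies.}
Partition the remaining frequencies into blocks $\Omega$ according to
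\[
\rho/2<\norm\omega\le\rho,\qquad\tau/2<\norm{t_\omega}\le\tau.
\]
Here $\rho$ and $\tau$ are integer powers of two with $\frac\pi{2M}\le\rho\le2\sqrt kR$ and $\frac\pi{2M^2}\le\tau\le2/\eta$. There are at most $C(\log n)^2$ such pairs. With $\varphi(\xi):=\E[e^{\im\ip\xi\eps}]$, a block contributes
\[
g_{\rho,\tau}(z;x):=\sum_{\omega\in\Omega}a_\omega\varphi(\xi_\omega),
\]
which is real because $\Omega=-\Omega$. Lemma~\ref{lem:coef} and~\eqref{eqn:parseval} give
\begin{equation}\label{eqn:abar}
\Bigl(\sum_{\omega\in\Omega}\abs{a_\omega}^2\Bigr)^{1/2}\le\bar a\quad\text{and}\quad\abs{g_{\rho,\tau}}\le\bar a,\qquad\text{where }\bar a:=C\min\{\rho^{-\gamma},\tau^{-1}\}.
\end{equation}

\subsection{Estimating the low frequencies}

Fix $(\rho,\tau)$. Observation $i$ is informative about $\varphi$ at the frequencies $Q(x^i)^\top t$, which may miss all of the $\xi_\omega$. We interpolate from nearby frequencies. The same interpolation weights remain valid after rescaling, so we only need to cover a sphere in frequency space. This is why the exponent involves $k-1$ rather than $k$.

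Let $D:=\lceil\log n\rceil$ and $p:=\binom{D+k}k\lesssim1$, and define the compact sets
\[
E(x):=\{Q(x)^\top t:\norm t\le2\tau\}\cap\{v\in\R^k:\norm v=\rho\}.
\]
We say that an index set $I$ \emph{spans} $x$ if the following holds. For each $v\in E(x)$, there are at most $p$ points $v_j\in\bigcup_{i\in I}E(x^i)$ with $\norm{v_j-v}\le1$, and weights $w_j\in[-1,1]$, such that
\begin{equation}\label{eqn:span}
q(v)=\sum_jw_j\,q(v_j)\quad\text{for all polynomials $q$ of degree at most $D$}.
\end{equation}
Let $\Lambda(x)$ be the largest number of disjoint nonempty subsets of $[n]$ that each span $x$. It depends on the data only through the covariates. The next lemma holds for every $P_X$.

\begin{lemma}\label{lem:span}
We have $\E[\min\{1,\Lambda(X)^{-1/2}\}]\le C\sqrt{p\rho^{k-1}/n}$.
\end{lemma}

\begin{proof}
Cover the sphere of radius $\rho$ by at most $C\rho^{k-1}$ compact caps of diameter at most one. Let $K$ be $p$ times the number of caps.

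We claim that every nonempty finite index set $J$ has a nonempty subset of size at most $K$ that spans $x^i$ for all $i\in J$. Intersect a cap with $\bigcup_{i\in J}E(x^i)$, and map this compact set into $\R^p$ using the monomials of degree at most $D$. From the image, choose a basis of its linear span with the largest absolute determinant. By Cramer's rule, every point of the image has coordinates in $[-1,1]$ in this basis, which is~\eqref{eqn:span}. Keep one index for each basis vector of each cap, or an arbitrary index if there are none. This proves the claim.

Now set $x^0:=X$. Remove such a subset from $\{0,\dots,n\}$, and repeat on the remaining indices for a total of $j$ rounds. An index that survives is spanned by $j$ disjoint sets of other indices. So at most $jK$ of the $n+1$ indices lack this property. By exchangeability, $\mathbb P\{\Lambda(X)<j\}\le jK/n$ for each positive integer $j$. Therefore,
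\[
\E[\min\{1,\Lambda(X)^{-1/2}\}]=\int_0^1\mathbb P\{\Lambda(X)<t^{-2}\}\,dt\le\int_0^1\min\Bigl\{1,\frac{2K}{nt^2}\Bigr\}dt\le2\sqrt{2K/n}.\qedhere
\]
\end{proof}

We also need a standard inequality of large sieve type.

\begin{lemma}\label{lem:sieve}
Suppose each unit ball in $\R^k$ contains at most $T$ of the finitely many points $\zeta_j$, counted with multiplicity. Then $\E\bigl|\sum_jb_je^{\im\ip{\zeta_j}\eps}\bigr|^2\le CT\sum_j\abs{b_j}^2$ for all complex $b_j$.
\end{lemma}

\begin{proof}
The density of $\eps$ is at most $C$ times the standard Gaussian density. So the left side is at most $C\sum_{j,l}\abs{b_j}\abs{b_l}e^{-\norm{\zeta_j-\zeta_l}^2/2}$. Now use $2\abs{b_j}\abs{b_l}\le\abs{b_j}^2+\abs{b_l}^2$ and $\sum_le^{-\norm{\zeta_j-\zeta_l}^2/2}\le CT$.
\end{proof}

\begin{lemma}\label{lem:block}
There is an estimate $\hat g_{\rho,\tau}$ with $\E\norm{\hat g_{\rho,\tau}-g_{\rho,\tau}}_*\lesssim\eta+\rho^{-\gamma}\sqrt{\rho^{k-1}/n}$.
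\end{lemma}

\begin{proof}
Condition on $x,x^1,\dots,x^n$, fix $z\in\Z_n$, and let $I$ span $x$. For $\omega\in\Omega$, set $\lambda_\omega:=\norm\omega/\rho\in(1/2,1]$. Then $\xi_\omega/\lambda_\omega\in E(x)$. Let $v_{\omega j}$ and $w_{\omega j}$ be points and weights satisfying~\eqref{eqn:span} for this vector. There are indices $i=i(\omega,j)\in I$ and vectors $t_{\omega j}$ such that
\[
\lambda_\omega v_{\omega j}=Q(x^i)^\top t_{\omega j},\qquad\norm{t_{\omega j}}\le2\tau,\qquad\norm{\lambda_\omega v_{\omega j}-\xi_\omega}\le1.
\]
With $i=i(\omega,j)$ understood in each term, define
\[
S_I:=\sum_{\omega,j}a_\omega w_{\omega j}\exp\bigl(\im\ip{t_{\omega j}}{y^i-f(x^i)}\bigr).
\]

Write $\delta_i:=f^*(x^i)-f(x^i)$ and $\Delta_i:=Q^*(x^i)-Q(x^i)$. For $\vartheta\in[0,1]$, the frequency $(Q(x^i)+\vartheta\Delta_i)^\top t_{\omega j}$ is within $1+2\tau\eta\le5$ of $\xi_\omega$. The points $\xi_\omega$ are $\frac\pi{2M}$-separated. Hence Lemma~\ref{lem:sieve} applies to these frequencies, and to any subfamily of them, with $T\le Cp$.

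We first bound the variance. Group the terms of $S_I$ by the index $i$. The groups are independent, so Lemma~\ref{lem:sieve} with $\vartheta=1$ gives
\[
\E\abs{S_I-\E S_I}^2\le Cp\sum_{\omega,j}\abs{a_\omega}^2\le Cp^2\bar a^2.
\]

Next, we bound the bias. The errors $\eps^i$ all have the same distribution, so $\E S_I=\mu(1)$, where
\[
\mu(\vartheta):=\E\sum_{\omega,j}a_\omega w_{\omega j}\exp\bigl(\im\ip{t_{\omega j}}{Q(x^i)\eps+\vartheta(\delta_i+\Delta_i\eps)}\bigr).
\]
Differentiation in $\vartheta$ multiplies each term by $\im\ip{t_{\omega j}}{\delta_i}+\im\sum_{l=1}^k(\Delta_i^\top t_{\omega j})_l\,\eps_l$. So $\mu'(\vartheta)$ is a sum of $k+1$ expectations. Each involves a factor bounded by $M$ and an exponential sum with coefficients at most $2\tau\eta\abs{a_\omega}$ in modulus. The Cauchy--Schwarz inequality, Lemma~\ref{lem:sieve}, and~\eqref{eqn:abar} yield
\[
\abs{\mu(1)-\mu(0)}\le Cp\,\tau\eta\,\bar a\le Cp\,\eta.
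\]
Within distance one of $\xi_\omega/\lambda_\omega$, the function $v\mapsto\varphi(\lambda_\omega v)$ differs from its Taylor polynomial of degree $D$ at that point by at most $M^{D+1}/(D+1)!$. Thus~\eqref{eqn:span} gives
\[
\abs{\mu(0)-g_{\rho,\tau}(z;x)}\le\frac{pM^{D+1}}{(D+1)!}\sum_{\omega\in\Omega}\abs{a_\omega}\le\frac{CpR^{k/2}M^{D+1}}{(D+1)!}\le\frac Cn.
\]
The last step holds because $M^D/D!$ decays faster than any power of $n$. The bias of $\operatorname{Re}S_I$ is therefore at most $Cp\eta$.

Finally, we combine the independent estimates $\operatorname{Re}S_I$ from $\Lambda=\Lambda(x)$ disjoint spanning sets. Let $B:=\lceil8\log(n\abs{\Z_n})\rceil\lesssim1$. If $\Lambda<B$, set $\hat g_{\rho,\tau}(z;x):=0$, whose error is at most $\bar a\lesssim\bar a\min\{1,\Lambda^{-1/2}\}$. Otherwise, form $B$ groups of $\lfloor\Lambda/B\rfloor$ estimates. Let $\hat g_{\rho,\tau}(z;x)$ be the median of the group means, truncated to $[-\bar a,\bar a]$.

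By Chebyshev's inequality, each group mean has error at most $Cp(\eta+\bar a\sqrt{B/\Lambda})$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-B/8}\le1/(n\abs{\Z_n})$. After a union bound over $\Z_n$, the conditional expectation of $\max_{z\in\Z_n}\abs{\hat g_{\rho,\tau}-g_{\rho,\tau}}$ is, in both cases,
\[
\lesssim\eta+\bar a\min\{1,\Lambda^{-1/2}\}.
\]
Lemma~\ref{lem:span} and $\bar a\le C\rho^{-\gamma}$ complete the proof.
\end{proof}

\subsection{Rate of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:aff}]
We may assume that $n$ is large. For every block,
\[
\rho^{-\gamma}\sqrt{\rho^{k-1}/n}\le Cn^{-1/2}\max\{1,R^{(k-1)/2-\gamma}\}=Cn^{-\beta}.
\]
Let $\hat g_m$ be the sum of $a_0$, the high-frequency estimate, and all block estimates. By~\eqref{eqn:gF}, \eqref{eqn:high}, the bound on the discarded frequencies, and Lemma~\ref{lem:block}, we have $\E\norm{\hat g_m-g}_*\lesssim\eta+n^{-\beta}$.

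The construction of $\hat g_m$ uses only $m$, the cost, the data, and known constants. Carry it out for \emph{every} $m\in\M_\eta$ on the first $\lceil n/2\rceil$ observations, and let $\hat z_m(x)$ minimize $\hat g_m(\cdot;x)$ over $\Z_n$. By~\eqref{eqn:regret}, the policy of the net element nearest to $m^*$ has regret $\lesssim\eta+n^{-\beta}$. Output the policy with the smallest average cost $c(\hat z_m(x^i),y^i)$ on the remaining observations. These costs are bounded, so Hoeffding's maximal inequality shows that the selection adds at most $C\sqrt{(1+\log\abs{\M_\eta})/n}$ to the regret.
\end{proof}

\section{Lower bounds on the regret}\label{sec:lower}

\subsection{The heteroscedastic model}

We use the following form of Assouad's argument (cf.~\cite[Chapter~2]{tsybakov09}).

\begin{lemma}\label{lem:assouad}
Fix $\Z=\{0,1\}$, a cost, $P_X$, and disjoint sets $\X_1,\dots,\X_J\subseteq\X$. Let $\Theta\subseteq\{\pm1\}^J$ have at least $\frac782^J$ elements. Associate with each $\theta\in\Theta$ a prior on instances that satisfy $\theta_j(g(1;x)-g(0;x))\ge\delta>0$ for all $j$ and $x\in\X_j$. Suppose the marginal laws of the data are within total variation distance $1/2$ whenever two elements of $\Theta$ differ in one coordinate. Then every policy has regret at least $\frac\delta8P_X(\bigcup_j\X_j)$ on some instance.
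\end{lemma}

\begin{proof}
At least $\frac342^{J-1}$ of the pairs differing only in coordinate $j$ lie in $\Theta$. For such a pair and $x\in\X_j$, the two probabilities of choosing the wrong decision sum to at least $1/2$. The Bayes regrets, summed over $\Theta$, are thus at least $\frac3{16}2^J\delta\sum_jP_X(\X_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:afflow}]
Constants in this proof depend only on $(k,d_x,\alpha)$, and $\asymp$ denotes equality up to such constants. We construct errors with covariance $I/3$. Multiplying $\eps$ by $\sqrt3$ and dividing $Q^*$ by $\sqrt3$ gives the stated normalization.

\emph{The base instance.}
Let $P_0$ be uniform on $[-1,1]^k$, with expectation $\E_0$, and let $h:=1/\lceil n^{1/(2s)}\rceil$. Write
\[
\bar x:=\tfrac1{4s}(x_1,\dots,x_s),\qquad\bar e:=(e_2,\dots,e_{s+1}),\qquad T_x(e):=e_1+\ip{\bar x}{\bar e}.
\]
Under $P_0$, the density of $T_x$ equals $1/2$ on $[-3/4,3/4]$, and $\E_0\abs{T_x}=(1+\norm{\bar x}^2/3)/2$. We use the cost $c(z,y)=z(\phi(y_1)-b)$, a vector $q(x)\in\R^k$, and a set of integers $\mathcal L$, chosen as follows:
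\begin{align*}
\gamma=3/2:&\quad\phi(t)=\abs t,&&b=1,&&q(x)=(1,\bar x,0)/\E_0\abs{T_x},&&\mathcal L=\{0\};\\
\gamma=1:&\quad\phi(t)=\operatorname{dist}(t,2h\mathbb Z),&&b=h/2,&&q(x)=(1,\bar x,0),&&\mathcal L=\{l:\abs l\le\tfrac1{16h}\}.
\end{align*}
In both cases $L:=\abs{\mathcal L}\asymp h^{2\gamma-3}$ and $1\le q_1(x)\le2$. For part~(a), let $Y=q(X)^\top\eps$. When $\gamma=1$, we have $\E_0[\phi(T_x)]=h/2$ because $1/h$ is an integer. Hence, in both cases and for any error distribution,
\begin{equation}\label{eqn:gap}
g(1;x)-g(0;x)=q_1(x)\bigl(\E[\phi(T_x)]-\E_0[\phi(T_x)]\bigr).
\end{equation}

\emph{The perturbations.}
Fix $\psi\in C_c^\infty((-1,1))$ with $\psi^{(s+2)}(0)=1$. Fix also $w\in C_c^\infty((1/2,1)^s)$ with $\bar w:=\E_0[w(\bar\eps)]>0$. Let $\Psi(t):=\sum_{l\in\mathcal L}\psi^{(s+2)}(t-2l)$, a sum of functions with disjoint supports. For large $n$, the function $\Psi(\cdot/h)$ is supported in $[-1/4,1/4]$.

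Let $K\ge4$ be a constant to be chosen below. Let $p_1,\dots,p_J$ be the centers of a grid of $J\asymp h^{-s}$ cubes of side $Kh$ inside $[0,\frac1{4s}]^s$. For $\theta\in\{\pm1\}^J$ and a small constant $\kappa_1>0$, define
\[
\nu_j(e):=\Psi''\Bigl(\frac{e_1+\ip{p_j}{\bar e}}h\Bigr)w(\bar e),\qquad
\frac{dP_\theta}{dP_0}:=1+a\sum_{j=1}^J\theta_j\nu_j,\qquad a:=\Bigl(\frac{\kappa_1h^{s-1}}{L\log n}\Bigr)^{1/2}.
\]
Each $\nu_j$ is supported in $\{\abs{e_1}\le1/2\}$. Integration by parts in $e_1$ shows that it is orthogonal to all polynomials of degree at most two. So $P_\theta$ has total mass one, mean zero, and covariance $I/3$.

Let $\Theta$ be the set of $\theta$ with $\sup_e\abs{a\sum_j\theta_j\nu_j(e)}\le1/2$. For these $\theta$, the measure $P_\theta$ is a probability distribution with bounded density. To bound $\abs\Theta$, fix $e$ with $w(\bar e)\ne0$. Along a grid line in the first direction, the argument of $\Psi''$ increases in steps of at least $K/2\ge2$. So at most $L$ of the values $\nu_j(e)$ on that line are nonzero, and $\sum_j\nu_j(e)^2\le CLh^{1-s}$. For uniformly random $\theta$, Hoeffding's inequality gives
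\[
\mathbb P\Bigl\{\Bigl|a\sum_j\theta_j\nu_j(e)\Bigr|>1/4\Bigr\}\le2n^{-1/(C\kappa_1)}.
\]
The sum is $Ch^{-s-1}$-Lipschitz in $e$. A union bound over a net of $[-1,1]^k$ of size polynomial in $n$ shows that $\abs\Theta\ge\frac782^J$ if $\kappa_1$ is small enough.

\emph{Their projections.}
Let $v:=(\bar x-p_j)/h$. The image of the signed measure $\nu_jP_0$ under $T_x$ has Lebesgue density $\frac12\Gamma_v''(t/h)$, where
\[
\Gamma_v(t):=\E_0\bigl[\Psi(t-\ip v{\bar\eps})\,w(\bar\eps)\bigr].
\]
This density vanishes for $\abs t>1/2$. The support of $\Gamma_v$ is covered by $CL(1+\norm v)$ unit intervals. Integrating by parts $s+2$ times in the direction of $v$ when $\norm v\ge1$, we obtain
\begin{equation}\label{eqn:decay}
\abs{\Gamma_v(t)}+\abs{\Gamma_v''(t)}\le C(1+\norm v)^{-s-2}.
\end{equation}

\emph{The optimal decisions.}
The distributional derivative $\phi''$ is $2\delta_0$ when $\gamma=3/2$, and $2\sum_{l\in\mathbb Z}(-1)^l\delta_{lh}$ when $\gamma=1$. Two integrations by parts give $\E_0[\phi(T_x)\nu_j]=h^2L\,S(v)$, where
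\[
S(v):=\Gamma_v(0)\quad(\gamma=3/2),\qquad S(v):=\frac1L\sum_{l\in\mathbb Z}(-1)^l\Gamma_v(l)\quad(\gamma=1).
\]
In both cases $S(0)=\bar w$, and $\abs{S(v)-\bar w}\le C\norm v$ for $\norm v\le1$. By~\eqref{eqn:decay} and the support bound, $\abs{S(v)}\le C(1+\norm v)^{-s-1}$. These constants do not depend on $K$.

Let $\X_j:=\{x:\norm{\bar x-p_j}\le\kappa_2h\}$ with $\kappa_2\le1$. For $x\in\X_j$, summing over the grid gives
\[
\theta_j\sum_{j'}\theta_{j'}S\Bigl(\frac{\bar x-p_{j'}}h\Bigr)\ge\bar w-C\kappa_2-CK^{-s-1}\ge\frac{\bar w}2,
\]
where we fix $\kappa_2$ small and $K$ large. The sets $\X_j$ are disjoint, and $P_X(\bigcup_j\X_j)\ge1/C$. By~\eqref{eqn:gap}, the first hypothesis of Lemma~\ref{lem:assouad} holds with
\[
\delta:=\tfrac12\bar w\,ah^2L\asymp\frac{h^{s/2+\gamma}}{\sqrt{\log n}}\asymp\frac{n^{-1/4-\gamma/(2s)}}{\sqrt{\log n}}.
\]

\emph{Proof of (a).}
Let $\theta,\theta'\in\Theta$ differ only in coordinate $j$. Under both, the density of $T_x$ is at least $1/4$ on $[-1/2,1/2]$. By~\eqref{eqn:decay}, the $\chi^2$-divergence between the two laws of $T_x$ is at most
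\[
4a^2\int\Gamma_v''(t/h)^2\,dt\le Ca^2hL(1+\norm v)^{-2s-3}.
\]
Its average over $x$ is at most $Ca^2h^{s+1}L\le Ch^{2s}/\log n\le C/(n\log n)$. The Kullback--Leibler divergence between the two laws of $(x^i,T_{x^i}(\eps^i))_{i\in[n]}$ is therefore at most $C/\log n$. By Pinsker's inequality, their total variation distance tends to zero. Since $y^i=q_1(x^i)T_{x^i}(\eps^i)$, Lemma~\ref{lem:assouad} proves part~(a).

\emph{Proof of (b).}
Let $Q^*(x):=q(x)q(x)^\top/q_1(x)+\lambda I$ with $\lambda>0$, so that
\[
Y=f^*(X)+q(X)T_X(\eps)+\lambda\eps.
\]
We hide the last term with a very small random regression function. Partition $[0,1]^{d_x}$ into cubes of side $n^{-3}$. On each cube, set $f^*=n^{-3\alpha-2}\chi\zeta$. Here $\chi$ is the bump $\prod_l(t_l(1-t_l))^{\lceil\alpha\rceil+1}$ rescaled to that cube, and $\zeta$ is uniform on $[-1,1]^k$, independently across cubes. Every such $f^*$ has $\alpha$-H\"older norm at most $Cn^{-2}$.

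With probability at least $1-C/n$, the points $x^i$ lie in distinct cubes and at distance at least $n^{-5}$ from the cube boundaries. Given such covariates, the vectors $f^*(x^i)$ are independent and uniform on cubes of side at least $n^{-B}$, for a constant $B$. Set $\lambda:=n^{-B-2}$. Conditionally on the errors, shifting these vectors by $\lambda\eps^i$ changes their joint law by at most $nk\lambda n^B=k/n$ in total variation.

The law of the data is thus within $C/n$ of the law obtained with $\lambda=0$. The latter arises from $(x^i,T_{x^i}(\eps^i))_{i\in[n]}$ by a randomization that does not depend on $\theta$. So the total variation hypothesis of Lemma~\ref{lem:assouad} still holds for large $n$. The terms $f^*$ and $\lambda\eps$ change $g$ by at most $Cn^{-2}\le\delta/2$. Lemma~\ref{lem:assouad}, with $\delta/2$ in place of $\delta$, proves part~(b).
\end{proof}

\subsection{General models}

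\begin{proof}[Proof of Theorem~\ref{thm:genlow}]
Write $d:=d_z$ and take $d_y=d$. By a volume argument, the unit ball of $\R^k$ contains a set $\Xi$ of $2^k$ points at mutual distance at least $1/2$. Let $X$ be uniform on the set of all maps from $\Xi$ to the $2d$ signed coordinate vectors of $\R^d$. By Kirszbraun's theorem, each such map $x$ has a $4$-Lipschitz extension $m^*(x,\cdot)$ to $\R^k$.

Let $\Z=\{\pm1\}^d$. For $\norm y\le1$, set $c(z,y):=\sum_lz_l\operatorname{sign}(y_l)(\abs{y_l}-3/4)_+$, and extend $c$ by projecting $y$ onto the unit ball. At most one summand is nonzero, so $c(z,\cdot)$ is $1$-Lipschitz. Assumptions~\ref{ass:model} and~\ref{ass:cost} hold with $M=5$.

Let $N:=\lceil C_1\sqrt{nd/k}\rceil$ for a large absolute constant $C_1$. Then $N\ge C_1d$. Taking $C$ in the theorem large ensures that $k\ge8$ and $N\le2^{k/2-1}$. Choose $N$ disjoint subsets of $\Xi$ of a common size $A\ge2^{k/2}$, and consider the sets $S$ that contain one point from each. Any such set shares more than $N/2$ points with at most $2^NA^{N/2}$ of them. A greedy choice therefore gives at least $(\sqrt A/2)^N\ge2^{Nk/8}$ sets with pairwise intersections of size at most $N/2$.

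Let $\eps$ be uniform on one of these sets $S$, and put $\mu_S(x):=\frac1N\sum_{e\in S}x(e)$. Then $g(z;x)=\frac14\ip z{\mu_S(x)}$. For $S\ne S'$, the two regrets of any fixed policy sum to at least
\begin{equation}\label{eqn:sep}
\tfrac14\,\E\bigl[\norm{\mu_S(X)}_1+\norm{\mu_{S'}(X)}_1-\norm{\mu_S(X)+\mu_{S'}(X)}_1\bigr].
\end{equation}
The coordinates of these three vectors have variances $1/(Nd)$, $1/(Nd)$, and at most $3/(Nd)$. Each coordinate is a sum of independent centered variables bounded by $2/N$. By the mean central limit theorem~\cite{goldstein10}, such a sum is within $1$-Wasserstein distance $2/N$ of the centered normal distribution with the same variance. Hence, for $C_1$ large, \eqref{eqn:sep} is at least
\[
\frac d4\Bigl[(2-\sqrt3)\sqrt{\frac2{\pi Nd}}-\frac6N\Bigr]\ge\frac1{20}\sqrt{\frac dN}.
\]
A fixed policy thus has regret below $\frac1{40}\sqrt{d/N}$ for at most one set $S$.

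The conditional law of $Y$ given $X$ is the empirical distribution of $N$ independent uniform draws from $2d$ symbols. Its expected $\chi^2$-divergence from the uniform distribution is $(2d-1)/N$. For uniformly random $S$, the mutual information between $S$ and the data is therefore at most $2nd/N\le2Nk/C_1^2$. For $C_1$ large, Fano's inequality shows that any estimate of $S$ is wrong with probability at least $1/2$. The worst-case regret is at least $\frac1{80}\sqrt{d/N}\ge C^{-1}(kd/n)^{1/4}$.
\end{proof}

\section{Some model classes that satisfy our assumptions}\label{sec:classes}

\begin{example}[Parametric models]
Suppose $\M$ is a Lipschitz image of a bounded subset of $\R^p$. Then $r_n\le C\sqrt{p\log n/n}$ for $\eta=n^{-1/2}$. Theorem~\ref{thm:gen} covers, for example, censored models $Y=\max\{0,f^*(X)+Q^*(X)\eps\}$. Theorem~\ref{thm:aff} covers random coefficient models $Y=q(X)^\top\eps$ with bounded features, and gives regret $n^{-\beta}$ up to logarithms for every covariate distribution. When $\beta<1/2$, Theorem~\ref{thm:afflow}(a) with $d_x=k-1$ shows that this is optimal for some smooth features $q$.
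\end{example}

\begin{example}[Nonparametric model]\label{exm:holder}
Let $\X=[0,1]^{d_x}$ and $k=d_y\ge2$. Let $\M$ contain all pairs $(f,Q)$ that satisfy Assumption~\ref{ass:model}, have entries of $\alpha$-H\"older norm at most $M$, and have $Q(x)\succ0$ for all $x$. Let the errors have mean zero, identity covariance, support in $\B$, and density at most $M$. This is the model of~\cite{kbl21} with smooth regression and scale functions.
\end{example}

For Example~\ref{exm:holder}, define the minimax regret
\[
\mathfrak R_n:=\sup_{\Z,\,c}\ \inf_{\hat z_n}\ \sup_{P_X,\,P_\eps,\,m^*}\Reg(\hat z_n),
\]
where $d_z$ is fixed and the costs satisfy Assumption~\ref{ass:cost}.

\begin{corollary}[\textbf{Minimax regret}]
Suppose $d_x\ge d_y-1$ and $M$ is sufficiently large. Up to constants and powers of $\log n$,
\[
\mathfrak R_n\asymp n^{-\frac\alpha{2\alpha+d_x}}+
\begin{cases}
n^{-\frac{d_y+2}{4(d_y-1)}}&\text{over costs convex in $y$},\\[2pt]
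n^{-\frac{d_y+1}{4(d_y-1)}}&\text{over all costs}.
\end{cases}
\]
If $\M$ is restricted by $Q(x)\succeq M^{-1}I$ for all $x$, then in both cases the second term is absent.
\end{corollary}

\begin{proof}
The entropy bound for H\"older balls~\cite[Theorem~2.7.1]{vdvw96} gives $\log\abs{\M_\eta}\le C\eta^{-d_x/\alpha}$. With $\eta=n^{-\alpha/(2\alpha+d_x)}$, we have $r_n\le C\eta$. Theorem~\ref{thm:aff} gives the upper bound, and Theorem~\ref{thm:afflow}(b) gives the second term of the lower bound.

The first term is the classical lower bound for classification~\cite{yang99}. To obtain it here, take $c(z,y)=zy_1$, $\Z=\{0,1\}$, $Q^*=I$, and uniform $X$. Let $\eps$ have independent standardized coordinates whose density is one arch of a squared cosine. The square root of this density is Lipschitz, so a shift by $t$ has squared Hellinger distance at most $Ct^2$. On the $j$th cube of a grid of side $h\asymp n^{-1/(2\alpha+d_x)}$, set $f_1^*=\kappa\theta_jh^\alpha\chi$, with $\chi$ the rescaled bump from Section~\ref{sec:lower}. Set the other coordinates of $f^*$ to zero. Changing one sign moves the law of the data by at most $C\kappa^2nh^{2\alpha+d_x}$ in squared Hellinger distance. For small $\kappa$, Lemma~\ref{lem:assouad} applies with $\delta\asymp h^\alpha$ and with $\X_j$ the concentric cube of half the side.

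Finally, suppose $Q\succeq M^{-1}I$ throughout $\M$. For the net element nearest to $m^*$, the ER-SAA scenarios $f(x)+Q(x)Q(x^i)^{-1}(y^i-f(x^i))$ are within $C\eta$ of $m^*(x,\eps^i)$. By Hoeffding's maximal inequality and~\eqref{eqn:regret}, the resulting policy has regret at most $C(\eta+\sqrt{d_z\log n/n})$. Selecting among the net elements as in the proof of Theorem~\ref{thm:aff} gives regret $\lesssim r_n$. The matching lower bound above used $Q^*=I$, so it still applies.
\end{proof}

For convex costs, uniform invertibility therefore changes the minimax exponent exactly when
\[
d_y\ge5\qquad\text{and}\qquad\alpha>\frac{d_x(d_y+2)}{2(d_y-4)}.
\]
The lower bounds use only the cost~\eqref{eqn:mip} and a linear cost, so the same conclusion holds within the class of two-stage mixed-integer programs with continuous recourse.

\section{Conclusion}

Residuals-based methods use two properties of the errors: they are independent of the covariates, and they can be recovered from the data. We have measured the value of each. With independence alone, a known model requires on the order of $kd_z/\delta^4$ observations for regret $\delta$ in the worst case. In the heteroscedastic model with a bounded error density and convex costs, stable recovery does not affect the rate for $k\le4$. For larger $k$, losing it limits the rate to $n^{-(k+2)/(4k-4)}$, however smooth the model is.

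These results are statistical. Our policies search over finite nets, and we do not claim that they can be computed efficiently. Other open questions are the exact logarithmic factors, the extension to unbounded errors, and the exact exponent in fixed dimension when $d_x<k-1$ or when the errors have no bounded density.

\end{document}
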